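# Frozen Information: How Much of a Combinatorial Structure Can Be Revised Continuously

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent-space revision edits a discrete sequence by moving a Gaussian latent vector and decoding the result. It presupposes that the latent vector follows its prior and that the decoder responds gently to small moves. For arbitrary distributions on length-$n$ sequences over a fixed vocabulary, we determine how much information must be placed in an additional discrete code for such a representation to exist. Our results use Hamming distance, tolerate an arbitrarily small fraction of wrong symbols, and are exact to first order in $n$.

The answer is the *frozen information*: the most that an attribute can reveal about the sequence while losing almost nothing under random masking, minimized over small perturbations of the distribution. This much is necessary even for decoders that are only stable on average, in any latent dimension. It is also sufficient for a decoder whose Lipschitz constant is independent of $n$, and for which a Gaussian encoder nearly attains the optimal variational bound. Error-correcting codes of linear distance are entirely frozen, whereas every stationary source has frozen rate zero. The constructions are existential and are not claimed to be efficient.

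## Introduction

Continuous representations offer an attractive way to optimize sentences, proteins and other discrete objects. Mueller et al. (2017) proposed to improve a sequence by encoding it with a variational autoencoder (VAE), following the gradient of a predicted outcome, and decoding. Their approach asks that natural sequences fill out a Gaussian latent space, and that nearby latent points describe similar sequences. Their theorems bound the likelihood and outcome of a revision, but do not establish that such a geometry exists. They identify the preservation of similarity as a remaining difficulty.

This paper asks how far the replacement of combinatorial structure by continuous structure can go. Let $X\sim p$ be a sequence of length $n$. We represent it by a discrete code $C$ and an independent standard Gaussian vector $Z$. The decoder may depend on $C$ arbitrarily, but must depend gently on $Z$. Continuous revision acts on $Z$, while whatever is stored in $C$ is left to combinatorial search. The quantity of interest is

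$$\min\ I(C;X)\quad\text{subject to accurate decoding that is smooth in } Z. \tag{1}$$

The choice $C=X$ is always feasible, and the purely continuous model is the case of constant $C$.

Problem (1) ranges over all encoders, decoders and latent dimensions, and we assume nothing about $p$. Its answer might also seem to depend on the meaning of "smooth". Gradient ascent seeks out sensitive directions, so it calls for a worst-case guarantee. That is much stronger than stability under random perturbations.

We show that these two requirements have the same asymptotic cost, and that the cost has a formula in which no latent space appears. Mask a small random fraction of the symbols of $X$. Some attributes, such as the message carried by an error-correcting code, lose almost no information. Up to small perturbations of $p$, the information in such attributes is exactly what must be stored discretely.

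## Related Work

The closest structural result is due to Austin (2018). He writes any measure on a finite product space as a mixture in which most components are concentrated, with the number of components controlled by the total correlation. Our components come with Lipschitz generators, and the information spent on the mixture is asymptotically optimal. For stationary processes, the connection between concentration and generation from independent noise goes back to Ornstein (1970) and Marton & Shields (1994). Our main theorems need no stationarity.

Lipschitz maps from a Gaussian have been constructed under convexity, perturbation or related regularity assumptions (Caffarelli, 2000; Mikulincer & Shenfeld, 2021; Fathi et al., 2023). These maps are exact, whereas ours are approximate. In the other direction, separated modes force large derivatives (Salmona et al., 2022; Tam et al., 2026), and noise stability obstructs sampling from good codes (Lovett & Viola, 2012). We give an obstruction that is matched by a construction for every distribution.

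Several ingredients are borrowed. Frozen information is a relaxed form of the common information of Gács & Körner (1973). The contraction property used in our proofs is a strong data processing inequality (Ahlswede & Gács, 1976), closely related to block factorization of entropy (Chen et al., 2021). Our decomposition combines Austin's entropy-decrement idea with the envelope description of Anantharam et al. (2013). Other techniques are credited where they are used.

## Methods

The vocabulary $\mathcal S$ has $q\ge2$ symbols, and $\mathcal P$ is the set of probability vectors on $\mathcal S$. We write $\mathrm{dist}(x,x')$ for the fraction of positions at which two sequences differ, and $\bar d(p,p')$ for the minimum of $\mathbb E\,\mathrm{dist}(X,X')$ over couplings. The standard Gaussian measure is $\gamma$, and $|\cdot|$ is the Euclidean norm. Logarithms are natural, and
$$\varphi(u)=-u\log u-(1-u)\log(1-u)+u\log q .$$

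### Representations

A *decoder* is a measurable map $\pi=(\pi_1,\dots,\pi_n):\mathbb R^d\to\mathcal P^n\subset\mathbb R^{qn}$. Given $z$, it draws the symbols independently from the vectors $\pi_t(z)$. Any deterministic decoding rule, including greedy decoding of a recurrent network, is a special case. The *model law* is the law of the output when $z\sim\gamma$. The expected fraction of mistakes in reproducing $x$ is
$$\mathrm{err}(\pi(z),x)=\frac1n\sum_{t=1}^n\bigl(1-\pi_t(z)[x_t]\bigr).$$
This is an $n^{-1/2}$-Lipschitz function of the vector $\pi(z)$.

A *representation* of $p$ consists of decoders $\pi^c$ and a joint law of $(C,Z,X)$ in which $X\sim p$, the code $C$ takes finitely many values, and $Z\sim\gamma$ is independent of $C$. The encoder is the conditional law of $(C,Z)$ given $X$. Since $Z$ follows the prior exactly, the latent space has no holes. The *rate* is $I(C;X)$, and the *error* is $\mathbb E\,\mathrm{err}(\pi^C(Z),X)$.

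We consider two smoothness conditions.

**(A1) $L$-Lipschitz.** For all $c,z,z'$, we have $|\pi^c(z)-\pi^c(z')|\le L|z-z'|$.

**(A2) $(\varepsilon,\rho)$-stable.** Let $0\le\rho<1$ and $Z_\rho=\rho Z+\sqrt{1-\rho^2}\,G$, with $G\sim\gamma$ independent. Then
$$\mathbb E\,\frac1n\sum_t \mathrm{TV}\bigl(\pi^C_t(Z),\pi^C_t(Z_\rho)\bigr)\le\varepsilon .$$

Condition (A2) concerns one noise level and permits discontinuous decoders.

### Proposing Revisions

To revise $X\sim p$, encode it as $(C,Z)$, move $Z$ to $Z^*$ by any rule, and draw $X^*$ from $\pi^C(Z^*)$. If the representation has error at most $\varepsilon$ and satisfies (A1), then
$$\mathbb E\,\mathrm{dist}(X,X^*)\le\varepsilon+\frac{L}{\sqrt n}\,\mathbb E|Z^*-Z| .$$
Let $\hat p$ be the law obtained by decoding $(C,Z)$, so that $\bar d(p,\hat p)\le\varepsilon$. Data processing gives
$$\mathrm{KL}(\mathrm{law}(X^*)\,\|\,\hat p)\le\mathbb E\,\mathrm{KL}(\mathrm{law}(Z^*\mid C)\,\|\,\gamma).$$
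Similarity to the original and naturalness under the model can therefore both be controlled in the latent space, whatever outcome is being optimized.

### Frozen Information

Let $X^\theta$ be obtained by replacing each symbol of $X$ with a mask, independently with probability $\theta\in(0,1)$. An *attribute* is a finite-valued random variable $U$ jointly distributed with $X$. The masked positions are independent of $(U,X)$. The information that masking destroys is
$$I(U;X)-I(U;X^\theta)=I(U;X\mid X^\theta).$$
Define
$$\Phi_{\theta,\eta}(p)=\sup\bigl\{I(U;X):\ I(U;X\mid X^\theta)\le\eta n\bigr\}. \tag{2}$$

## Theoretical Properties of Representations

All proofs are in §S1. Our first result says that frozen information is enough. To state its final part, recall that the variational loss of an encoder $q_E$ is
$$\mathcal L=\mathbb E\Bigl[-\sum_t\log\pi^C_t(Z)[X_t]\Bigr]+\mathbb E\,\mathrm{KL}\bigl(q_E(\cdot\mid X)\,\|\,\mathrm{law}(C)\otimes\gamma\bigr),$$
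where $(C,Z)\sim q_E(\cdot\mid X)$. This is the negative evidence lower bound, so $\mathcal L\ge H(p)$.

**Theorem 1.** *For all $q$ and $\varepsilon\in(0,1)$ there is $\theta>0$ such that, for every $\eta>0$, there are $L$ and $n_0$ with the following property. For $n\ge n_0$, every distribution $p$ on $\mathcal S^n$ has an $L$-Lipschitz representation with*
$$\text{error}\le\varepsilon,\qquad d\le\varepsilon n,\qquad\text{rate}\le\Phi_{\theta,\eta}(p).$$
*Moreover, with the same code and decoders, there is an encoder $q_E(z\mid x,c)=N(E(x,c),\sigma_c^2I)$ whose error is at most $\varepsilon$ and whose loss satisfies $\mathcal L\le H(p)+\varepsilon n$.*

The Gaussian encoder in the last sentence is a second encoder for the same model. Its aggregate latent law need not equal the prior exactly.

The converse needs only stability on average, and places no limit on the latent dimension.

**Theorem 2.** *For all $q$, $\varepsilon\in(0,1/6]$, $\rho\in[0,1)$ and $\theta\in(0,1)$, there is $\eta>0$ such that the following holds for every $n$. If $p$ has an $(\varepsilon,\rho)$-stable representation with error at most $\varepsilon$ and rate $r$, then some $p'$ with $\bar d(p,p')\le3\varepsilon$ satisfies*
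$$\Phi_{\theta,\eta}(p')\le r+\bigl(\varphi(3\varepsilon)+\varepsilon\bigr)n .$$

The proof compares two orders of magnitude. Resampling a fraction $s$ of the latent variance destroys at least a fraction $s$ of the information in any attribute. Over this resampling, a smoothed version of the decoder is linear up to squared error $O(s^2n)$. Its large singular values can be removed by revealing only a small multiple of $sn$ nats. What remains is Lipschitz, and masking destroys a fixed fraction of the information that it carries.

The two theorems match. Let $(p_n)$ be any family of distributions on $\mathcal S^n$. Among representations of $p_n$ with error at most $\varepsilon$, let $r^{\rm Lip}_n(\varepsilon,L)$ and $r^{\rm stab}_n(\varepsilon,\rho)$ be the infimal rates under (A1) and (A2). Put
$$R_{\rm Lip}=\sup_{\varepsilon>0}\inf_{L}\limsup_n\frac{r^{\rm Lip}_n(\varepsilon,L)}n,\qquad R_{\rm stab}=\sup_{\varepsilon>0}\inf_{\rho<1}\limsup_n\frac{r^{\rm stab}_n(\varepsilon,\rho)}n .$$
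The *frozen rate* of the family is
$$R=\sup_{\varepsilon,\theta>0}\ \inf_{\eta>0}\ \limsup_n\ \inf_{\bar d(p',p_n)\le\varepsilon}\frac{\Phi_{\theta,\eta}(p')}n .$$

**Theorem 3.** *For every family $(p_n)$ over a fixed finite vocabulary,*
$$R_{\rm Lip}=R_{\rm stab}=R .$$

In particular, a sampler that is stable on average can be replaced by one that is Lipschitz in every direction, at a cost in code rate and error that vanishes with its instability.

Finally, we determine when the code can be dropped entirely. Call $(p_n)$ *revisable* if for each $\varepsilon>0$ there is $\kappa>0$ such that, for all large $n$,
$$I(U;X)\le\kappa n\ \Longrightarrow\ \mathbb E\,\bar d\bigl(p_n,\,p_n(\cdot\mid U)\bigr)\le\varepsilon .$$
This is the extremality condition of ergodic theory (see Austin, 2018). For example, let $U$ be the decile of an arbitrary outcome. Then some procedure turns a natural sequence into a natural top-decile sequence while changing at most a fraction $10\varepsilon$ of its symbols on average.

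**Theorem 4.** *The following are equivalent.*

1. *For every $\varepsilon>0$ there is $L$ such that, for all large $n$, $p_n$ has an $L$-Lipschitz representation with error at most $\varepsilon$ and constant $C$.*
2. *The family $(p_n)$ is revisable and $R=0$.*

## Examples

The frozen rate is large for clustered distributions and vanishes for stationary ones.

**Theorem 5.**

*(a) Suppose $p_n$ is a mixture with weight vector $w_n$, and the supports of its components are pairwise at $\mathrm{dist}$ at least a fixed $\Delta>0$. Then $R\ge\limsup_n H(w_n)/n$.*

*(b) If $p_n$ is the law of the first $n$ symbols of a stationary process, then $R=0$.*

For uniform distributions on codes of linear distance, part (a) and the choice $C=X$ show that $R$ equals the asymptotic rate of the codes. Continuous variables then save nothing.

Part (b) is a finite-length relative of Austin's weak Pinsker theorem. With Theorem 4, it shows that a stationary source has purely continuous representations exactly when it is revisable, as Ornstein theory would lead one to expect.

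## Discussion

To first order in the sequence length, the entropy of any distribution splits into a frozen part, which must be stored discretely, and a remainder that a Lipschitz Gaussian decoder can carry. Enlarging the latent space or weakening smoothness to average stability does not reduce the first part.

The results concern a small constant fraction of edits, and the constants are very large. We do not show that the encoder is continuous, that the model can be trained efficiently, or that gradient ascent finds the best outcome. Our upper bounds on edits also hold in Levenshtein distance, which is at most Hamming distance. The converse is proved only for Hamming distance, and its extension to insertions and deletions is left open.

---

# Supplementary Material

## S1. Proofs and Auxiliary Lemmas

Write $\mu^\theta$ for the law of $X^\theta$ when $X\sim\mu$, and $J(Q\|P)=\mathbb E_Q|\nabla\log(dQ/dP)|^2$. The distances $W_1,W_2$ are the Euclidean Wasserstein distances. A variable $f$ is *$v$-subgaussian* if $\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le v\lambda^2/2$ for all $\lambda$. We use five standard facts.

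**(F1)** $\log\mathbb E_Pe^f=\sup_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\}$. Hence $|\mathbb E_Qf-\mathbb E_Pf|\le\sqrt{2v\,\mathrm{KL}(Q\|P)}$ if $f$ is $v$-subgaussian under $P$.

**(F2)** $W_2(Q,\gamma)^2\le2\,\mathrm{KL}(Q\|\gamma)\le J(Q\|\gamma)$, and $L$-Lipschitz functions are $L^2$-subgaussian under $\gamma$. If $Z,W$ are $\rho$-correlated standard Gaussian vectors and $U-Z-W$ is a Markov chain, then $I(U;W)\le\rho^2I(U;Z)$. The last statement is entropy decay for the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014).

**(F3)** If $\alpha$ is a product measure, then $\sum_t\mathrm{KL}(\mu_t\|\alpha_t)\le\mathrm{KL}(\mu\|\alpha)$ and $\mathrm{KL}(\mu^\theta\|\alpha^\theta)\le(1-\theta)\mathrm{KL}(\mu\|\alpha)$. These are forms of Shearer's inequality.

**(F4)** If $\mathbb E\,\mathrm{dist}(X,X')\le u\le1/2$, then $H(X'\mid X)\le n\varphi(u)$, by Fano's inequality.

**(F5)** Let $\nu$ be a smooth positive density with finite second moment and Lipschitz score. The laws $Q_t$ of $dY=\nabla\log\nu(Y)\,dt+\sqrt2\,d\mathsf B$, started at a point, satisfy $\int_1^\infty J(Q_t\|\nu)\,dt\le\mathrm{KL}(Q_1\|\nu)$ (Ambrosio et al., 2008, §11.2).

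Call $\alpha$ *$(\theta,A)$-contracting* if, for all $\mu\ll\alpha$,
$$\mathrm{KL}(\mu\|\alpha)\le A\bigl[\mathrm{KL}(\mu\|\alpha)-\mathrm{KL}(\mu^\theta\|\alpha^\theta)\bigr]. \tag{3}$$
In that case, every attribute $U$ of $X\sim\mu$ satisfies
$$I(U;X)\le A\bigl[I(U;X\mid X^\theta)+\mathrm{KL}(\mu\|\alpha)\bigr]. \tag{4}$$
To see this, average (3) over the laws $\mu(\cdot\mid U)$. Then use $\mathbb E\,\mathrm{KL}(\mu(\cdot\mid U)\|\alpha)=I(U;X)+\mathrm{KL}(\mu\|\alpha)$ and the same identity after masking.

**Lemma 1.** *Let $\alpha$ be the model law of a $\Lambda$-Lipschitz decoder $\pi$, and let $c_0=(1+q\Lambda^2)/4$.*

*(i) If $f$ changes by at most 1 when one symbol changes, then $f$ is $c_0n$-subgaussian under $\alpha$. Consequently $\bar d(\mu,\alpha)\le\sqrt{2c_0\mathrm{KL}(\mu\|\alpha)/n}$.*

*(ii) If all entries of $\pi$ are at least $\tau>0$, then $\alpha$ is $(\theta,A)$-contracting with $A=(1+\Lambda^2/\tau^2)/\theta$.*

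*Proof.* (i) Given $Z$, McDiarmid's inequality shows that $f$ is $n/4$-subgaussian. The map $z\mapsto\mathbb E[f\mid z]$ is $\frac12\Lambda\sqrt{qn}$-Lipschitz, so (F2) gives the first claim. The second follows from (F1) and Kantorovich duality.

(ii) Reweight the joint law of the latent and the output by $f=d\mu/d\alpha$. The latent then has density $g(z)=\mathbb E[f\mid z]$ relative to $\gamma$. Let $\mu_z$ be the reweighted conditional law of the output, and let $\alpha_z=\bigotimes_t\pi_t(z)$. The chain rule gives $\mathrm{KL}(\mu\|\alpha)=K_1+K_2$, where
$$K_1=\mathrm{KL}(g\gamma\|\gamma),\qquad K_2=\mathbb E_{g\gamma}\mathrm{KL}(\mu_z\|\alpha_z).$$
By data processing and (F3), $\mathrm{KL}(\mu^\theta\|\alpha^\theta)\le K_1+(1-\theta)K_2$. So masking loses at least $\theta K_2$.

Since $\sum_a\nabla\pi_t[a]=0$, almost everywhere we have
$$\nabla\log g=(\nabla\pi)^{\top}\omega,\qquad\omega_{t,a}=\frac{\mu_{z,t}[a]-\pi_t(z)[a]}{\pi_t(z)[a]} .$$
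Pinsker's inequality and (F3) give $|\omega|^2\le2\tau^{-2}\mathrm{KL}(\mu_z\|\alpha_z)$. Then (F2) gives $K_1\le\Lambda^2\tau^{-2}K_2$, which proves (3). □

**Lemma 2.** *For every $p$, $\theta$ and $A\ge1$, there is an attribute $C$ such that each $p(\cdot\mid C=c)$ is $(\theta,A)$-contracting and $I(C;X\mid X^\theta)\le n\log q/A$.*

*Proof.* For $X\sim\alpha$, put $F(\alpha)=A\,H(X\mid X^\theta)-H(X)$. A mixture $p=\sum_cw_c\alpha_c$ with label $C$ satisfies
$$\sum_cw_cF(\alpha_c)-F(p)=I(C;X)-A\,I(C;X\mid X^\theta). \tag{5}$$
The graph of $F$ is compact, so by Carathéodory's theorem a finite mixture maximizes (5). The trivial mixture gives zero. Hence the maximizer has $A\,I(C;X\mid X^\theta)\le I(C;X)\le n\log q$.

Splitting a component cannot increase (5). So every attribute $U$ of $X\sim\alpha_c$ satisfies $I(U;X)\le A[I(U;X)-I(U;X^\theta)]$. Given $\mu\ll\alpha_c$ and small $s>0$, split $\alpha_c$ into $\mu$, with weight $s$, and $(\alpha_c-s\mu)/(1-s)$. For this split,
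$$I(U;X)=s\,\mathrm{KL}(\mu\|\alpha_c)+O(s^2),$$
and likewise after masking. Dividing by $s$ and letting $s\to0$ gives (3). □

**Lemma 3.** *For all $q$ and $\varepsilon\in(0,1)$ there is $\theta>0$ such that, for each $A\ge2$, there are $L_1,k\ge1$ with the following property. For every $n$, every $(\theta,A)$-contracting $\alpha$ on $\mathcal S^n$ has an $L_1$-Lipschitz representation with constant code, error at most $\varepsilon$, and latent dimension at most $kn$.*

*Proof.* Let $b=1+2\sqrt{\log(2q/\varepsilon)}$, and let $e(x)\in\mathbb R^{qn}$ be $b$ times the one-hot encoding of $x$. Its norm is $B=b\sqrt n$. Let $\Gamma$ be the channel $x\mapsto Y=e(x)+G$ with $G\sim\gamma$, and set $P=\alpha\Gamma$.

Take $\theta$ to be the integral of the pointwise minimum of the $q$ single-symbol output densities. These densities share a component of weight $\theta$, so $\Gamma$ can be simulated from $X^\theta$. With $\beta=1-1/A$, it follows that
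$$\mathrm{KL}(\mu\Gamma\|P)\le\beta\,\mathrm{KL}(\mu\|\alpha). \tag{6}$$

**Step 1: A transport inequality for $P$.** We use a discrete form of Herbst's argument. Let $f$ be 1-Lipschitz, $h(x)=\mathbb Ef(e(x)+G)$, and $\Psi(\lambda)=\log\mathbb E_\alpha e^{\lambda h}$ for $\lambda>0$. By (F2), $\log\mathbb E_Pe^{\lambda f}\le\Psi(\lambda)+\lambda^2/2$. By (F1) and (6), every $\mu$ satisfies
$$\lambda\mathbb E_\mu h\le\beta\,\mathrm{KL}(\mu\|\alpha)+\Psi(\lambda)+\lambda^2/2 .$$
Dividing by $\beta$ and optimizing over $\mu$ gives
$$\frac{\Psi(\lambda/\beta)}{\lambda/\beta}\le\frac{\Psi(\lambda)}\lambda+\frac\lambda2 .$$
Iterating toward zero yields $\Psi(\lambda)/\lambda\le\mathbb E_\alpha h+\frac\lambda2(\beta+\beta^2+\cdots)$. The same holds for $-f$, so $f$ is $A$-subgaussian under $P$. Therefore
$$W_1(Q,P)\le\sqrt{2A\,\mathrm{KL}(Q\|P)}. \tag{7}$$

**Step 2: Small Fisher information implies small divergence.** Suppose $\mathrm{KL}(Q\|P)$ and $J=J(Q\|P)$ are finite. Reweight the law of $(X,Y)$ by $(dQ/dP)(Y)$, and let $\mu$ be the new law of $X$. Then $\mathrm{KL}(\mu\|\alpha)\le\mathrm{KL}(Q\|P)$.

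Given $X=x$, the new density of $Y$ relative to $N(e(x),I)$ is proportional to $dQ/dP$. Applying (F2) conditionally and averaging gives $\mathrm{KL}(Q\|\mu\Gamma)\le J/2$ and $W_2(Q,\mu\Gamma)\le\sqrt J$.

The gradient of $\log(d\mu\Gamma/dP)$ is a difference of two posterior means of $e(X)$, so its norm is at most $2B$. As in Polyanskiy & Wu (2016), this lets us change measure:
$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|\mu\Gamma)+\mathbb E_Q\log\frac{d\mu\Gamma}{dP}\le\frac J2+\mathrm{KL}(\mu\Gamma\|P)+2B\sqrt J .$$
By (6),
$$\mathrm{KL}(Q\|P)\le A\bigl(J/2+2B\sqrt J\bigr). \tag{8}$$

**Step 3: Regularizing the score.** The density of $P$ is proportional to $e^{\psi(y)-|y|^2/2}$, where $\psi(y)=\log\mathbb E_\alpha e^{\langle e(X),y\rangle}$ is convex. Its gradient $m(y)=\mathbb E[e(X)\mid Y=y]$ satisfies $|m|\le B$ and $\operatorname{div}m=B^2-|m|^2$.

For $\delta\in(0,1]$, form the Moreau envelope, a device used for sampling by Durmus et al. (2018):
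$$\psi_\delta(y)=\min_{y'}\Bigl\{\psi(y')+\frac{|y-y'|^2}{2\delta}\Bigr\},\qquad\nu(y)\propto e^{\psi_\delta(y)-|y|^2/2}.$$
The gradient $m_\delta=\nabla\psi_\delta$ is smooth, with $0\preceq\nabla m_\delta\preceq I/\delta$ and $m_\delta(y)=m(y-\delta m_\delta(y))$. Also $0\le\psi-\psi_\delta\le\delta B^2/2$, so $\mathrm{KL}(\nu\|P)\le\delta B^2/2$.

Monotonicity of $m$ gives $\langle m-m_\delta,m_\delta\rangle\ge0$. Integration by parts gives $\mathbb E_\nu[\operatorname{div}m+\langle m,m_\delta-y\rangle]=0$. Together,
$$\mathbb E_\nu|m-m_\delta|^2\le\mathbb E_\nu\langle m,m-m_\delta\rangle=B^2-\mathbb E_\nu\langle m,y\rangle .$$
The right side is the mean of $-\langle e(X),G\rangle$ after the joint law is reweighted by $(d\nu/dP)(Y)$. Before reweighting, this variable is $N(0,B^2)$. So (F1) gives
$$\mathbb E_\nu|m-m_\delta|^2\le B^2\sqrt\delta. \tag{9}$$

**Step 4: Running a diffusion for bounded time.** Let $Q^y_t$ be the law at time $t$ of the diffusion in (F5), started at $y$. Its drift $m_\delta(y)-y$ is $1/\delta$-Lipschitz. Integration by parts gives $\mathbb E_\nu|y|^2=qn+\mathbb E_\nu\langle m_\delta,y\rangle$, so $\mathbb E_\nu|y|^2\le2qn+B^2$.

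Adding $(1-t)(y'-y)$ to a path started at $y$ gives a path started at $y'$ with the same position at time 1. Its drift is wrong by at most $2|y-y'|/\delta$. Girsanov's theorem therefore gives $\mathrm{KL}(Q_1^y\|Q_1^{y'})\le|y-y'|^2/\delta^2$. By stationarity and convexity,
$$\mathbb E_{y\sim\nu}\mathrm{KL}(Q^y_1\|\nu)\le2(2qn+B^2)/\delta^2 .$$
We also have $J(Q\|P)\le2J(Q\|\nu)+2\mathbb E_Q|m-m_\delta|^2$. So by (F5), (9) and stationarity, for each $T>0$ some $t\in[1,1+T]$ satisfies
$$\mathbb E_{y\sim\nu}J(Q^y_t\|P)\le\frac{4(2qn+B^2)}{\delta^2T}+2B^2\sqrt\delta .$$
Given $\zeta>0$, choose $\delta$ and then $T$, independently of $n$, so that this is at most $\zeta n/3$. Markov's inequality supplies a starting point $y$ with $J(Q_t^y\|P)\le\zeta n$ and $|y|^2\le3(2qn+B^2)$. For $\zeta$ small in terms of $(q,\varepsilon,A)$, (7) and (8) give $W_1(Q^y_t,P)\le\varepsilon\sqrt n/4$.

**Step 5: Discretizing and decoding.** The drift has norm at most $B+|y|$. Hence increments over time $h\le1$ have second moment $O(nh)$, with constants independent of $n$. By Grönwall's inequality, the Euler scheme with step $h$ has mean squared error $O(nh)$ at time $t$. So a number of steps independent of $n$ gives mean error at most $\varepsilon\sqrt n/4$.

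The Euler endpoint $\hat Y(z)$ is a $\sqrt{2t}\,e^{t/\delta}$-Lipschitz function of the standardized Gaussian increments $z$. Let $\pi(z)$ be its Euclidean projection onto $\mathcal P^n$. By gluing couplings, we may arrange that $\mathbb E|Y-\hat Y(Z)|\le\varepsilon\sqrt n/2$.

A block of $Y$ projects exactly onto the correct vertex whenever its correct coordinate exceeds every other by at least 1. This fails with probability at most $qe^{-(b-1)^2/4}=\varepsilon/2$. Projection is 1-Lipschitz, so the total error is at most $\varepsilon$. □

The next lemma removes the surplus latent information. It combines random periodic features (Rahimi & Recht, 2007) with a soft-covering calculation (Hou & Kramer, 2013).

**Lemma 4.** *Given $q$, $\varepsilon\le1/6$, $L_1$ and $k$, there are $L$, $n_0$ and $\delta\in(0,\varepsilon]$ such that the following holds for $n\ge n_0$ and $d=\lfloor\delta n\rfloor$. Suppose $\alpha$ has a representation as in Lemma 3. Then it has an $L$-Lipschitz representation on $\mathbb R^d$ with constant code, error at most $21\varepsilon$, and all decoder entries at least $\tau=\varepsilon/q$. Moreover $Z=V+\sigma G$, where $G\sim\gamma$ is independent of $(X,V)$, $V\sim N(0,(1-\sigma^2)I)$, and*
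$$d\log(1/\sigma)\le H(\alpha)+(\varphi(3\varepsilon)+\varepsilon)n .$$

*Proof.* Let $N\le kn$ be the original latent dimension. Mix each output vector with the uniform vector, giving the latter weight $\varepsilon$. Choose a Lipschitz 1-periodic function $g$ that sends a uniform point of $[0,1]$ to within $W_2$ distance $\varepsilon/(L_1\sqrt k)$ of $N(0,1)$. A clipped Gaussian quantile function composed with a tent map will do.

Applying $g$ to each input coordinate gives a periodic decoder $\varpi$, Lipschitz with a constant $L_2\ge1$ independent of $n$. With uniform input $\Theta$ on the torus, it has error at most $3\varepsilon$ for $\alpha$. Let $X'\sim\alpha'$ be its output. Then
$$\bar d(\alpha,\alpha')\le3\varepsilon,\qquad H(\alpha')\le H(\alpha)+n\varphi(3\varepsilon),\qquad\mathbb E\,\mathrm{err}(\varpi(\Theta),X')\le6\varepsilon. \tag{10}$$
The last bound uses $1-|v|^2\le2(1-v[a])$ for $v\in\mathcal P$ and any symbol $a$.

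The Gaussian distribution function is 1-Lipschitz, so Lemma 1(i) applies to $\alpha'$ with $c_0=(1+qL_2^2)/4$. Changing one symbol changes $\log\alpha'$ by at most $\log(1/\tau)$. Hence
$$\mathbb E\bigl|\log\alpha'(X')+H(\alpha')\bigr|\le\log(1/\tau)\sqrt{c_0n}. \tag{11}$$

Set $K=4c_0k/\varepsilon^2$ and $\ell=e^{-H(\alpha')/d}/(\sqrt e\,K)$. Let $S$ be an $N\times d$ matrix with independent $N(0,1/(\ell^2d))$ entries, and let $u$ be uniform on the torus. Define $\pi(z)=\varpi(Sz+u)$, with model law $\mu_{S,u}$.

Draw $Z\sim\gamma$, put $\Theta=SZ+u\bmod1$, and draw $X'$ from $\varpi(\Theta)$. Then $X'\sim\alpha'$, and $S$ is independent of $(Z,\Theta,X')$. Divide the latent points $z'$ into two sets.

- The ball $|z'-Z|<K\ell\sqrt d$ has Gaussian measure at most $(\sqrt eK\ell)^d=e^{-H(\alpha')}$.
- Outside this ball, $S(z'-Z)$ has independent normal coordinates with standard deviation at least $K$. Modulo 1, each has density at most $1+1/K$.

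It follows that
$$\mathbb E[\mu_{S,u}(X')\mid Z,\Theta,X']\le e^{-H(\alpha')}+e^{N/K}\alpha'(X').$$
By Jensen's inequality and (11), for large $n$,
$$\mathbb E\,\mathrm{KL}(\mu_{S,u}\|\alpha')\le\log2+\frac NK+\log(1/\tau)\sqrt{c_0n}\le\frac{2kn}K .$$
Lemma 1(i) now gives $\mathbb E\,\bar d(\mu_{S,u},\alpha')\le\varepsilon$.

For each $(S,u)$, couple the output optimally with $X\sim\alpha$. By (10), the resulting representation has error at most $10\varepsilon$ on average over $(S,u)$. Since $\mathbb E\|S\|_{\rm op}\le(\sqrt N+\sqrt d)/(\ell\sqrt d)$, the event $\|S\|_{\rm op}\le4\sqrt{kn/d}/\ell$ has probability at least $1/2$. Fix $(S,u)$ in this event with error at most $20\varepsilon$, and call its latent $Z_0$.

Finally, put
$$\sigma=\frac{\varepsilon\ell}{6\sqrt k\,L_2},\qquad V=\sqrt{1-\sigma^2}\,Z_0,\qquad Z=V+\sigma G .$$
Then $\mathbb E|Z-Z_0|^2\le2\sigma^2d$, so the error grows by at most $\varepsilon$. Also
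$$d\log(1/\sigma)=H(\alpha')+d\log\bigl(6\sqrt{ek}\,KL_2/\varepsilon\bigr).$$
The last logarithm does not depend on $d$ or $n$, so a small $\delta$ makes that term at most $\varepsilon n$. The Lipschitz constant is at most $4L_2\sqrt{kn/d}/\ell$. This is bounded independently of $n$ and $\alpha$, because $H(\alpha')\le n\log q$. □

### Proof of Theorem 1

Choose $\varepsilon_1\le1/6$ with
$$22\varepsilon_1+\varphi(3\varepsilon_1)+42\varepsilon_1\log(q/\varepsilon_1)\le\varepsilon .$$
Take $\theta$ from Lemma 3 at accuracy $\varepsilon_1$, and apply Lemma 2 with $A=\max\{2,\log q/\eta\}$. The resulting code is feasible in (2), so $I(C;X)\le\Phi_{\theta,\eta}(p)$. Apply Lemmas 3 and 4 to each component. The constants and the latent dimension are the same for all components. Given any value of $C$, the latent has law $\gamma$, so it is independent of $C$. This proves the first assertion.

For the Gaussian encoder, let $\mathcal L(x,c,v)$ be the sum of three quantities for $Z\sim N(v,\sigma_c^2I)$: the expected reconstruction log-loss, the divergence from $\gamma$, and $n$ times the expected error.

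Take $v=V$ from Lemma 4. Given $C=c$, the divergence has mean $d\log(1/\sigma_c)$. With $\tau=\varepsilon_1/q$, we have $-\log u\le2(1-u)\log(1/\tau)$ on $[\tau,1]$. So the log-loss has mean at most $42\varepsilon_1n\log(q/\varepsilon_1)$. Therefore
$$\mathbb E\,\mathcal L(X,C,V)\le H(X\mid C)+\varepsilon n .$$
For each $(x,c)$, choose $E(x,c)$ at which $\mathcal L(x,c,\cdot)$ is at most its conditional mean. Encoding $C$ by its true conditional law adds $I(C;X)$ to the loss. This encoder therefore satisfies
$$\mathcal L+n\cdot\text{error}\le H(p)+\varepsilon n .$$
Since $\mathcal L\ge H(p)$, both claimed bounds follow. □

### Proof of Theorem 2

Put $\tau=\varepsilon/q$, and define, entry by entry,
$$\bar\pi^c(z)=(1-\varepsilon)\,\mathbb E[\pi^c(Z_\rho)\mid Z=z]+\tau .$$
Draw $X'$ from $\bar\pi^C(Z)$, and let $p'$ be its law. The error bound and (A2) give $\mathbb E\,\mathrm{dist}(X,X')\le3\varepsilon$. By (F4),
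$$I(C;X')\le r+n\varphi(3\varepsilon). \tag{12}$$

Let $Y$ be the masked copy of $X'$, and let $U$ be any attribute of $X'$. Realize $U$ as conditionally independent of all other variables given $X'$. For any collection $O$ of those variables,
$$I(U;X'\mid Y,O)=H(U\mid Y,O)-H(U\mid X')\le I(U;X'\mid Y). \tag{13}$$
Until the last paragraph of the proof, we condition on $C=c$ and omit $c$.

**Step 1: Linearizing.** For $s\in(0,1)$, write $Z=\sqrt{1-s}\,W+\sqrt s\,G$ with $W,G$ independent standard Gaussians. Expand in Hermite polynomials of $G$:
$$\bar\pi(Z)=a(W)+M(W)G+\xi(W,G),$$
where $\xi$ collects the degrees two and higher.

Let $w_k$ be the squared $L^2$ norm of the degree-$k$ Hermite part of $\bar\pi$ as a function of $Z$. For $k\ge1$, smoothing multiplies the corresponding weight of $\pi$ by at most $\rho^{2k}$. Since $\mathbb E|\pi|^2\le n$,
$$\sum_kk^2w_k\le Kn,\qquad K:=\max\{1,\sup_kk^2\rho^{2k}\}.$$
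Replacing $G$ by a $u$-correlated copy replaces $Z$ by a $(1-s+su)$-correlated copy. So the weight of degree $j$ in $G$ is the coefficient of $u^j$ in $\sum_kw_k(1-s+su)^k$. A $\mathrm{Binomial}(k,s)$ variable equals 1 with probability at most $ks$, and exceeds 1 with probability at most $k^2s^2$. Thus
$$\mathbb E\|M\|_F^2\le sKn,\qquad\mathbb E|\xi|^2\le s^2Kn. \tag{14}$$

**Step 2: Revealing the sensitive directions.** Fix $\Lambda>0$. Let $\Omega(W)$ be the symmetric matrix that multiplies each right singular vector of $M(W)$, with singular value $\lambda$, by $\min\{1,\Lambda/\lambda\}$. It acts as the identity on the kernel. Then $\|M\Omega\|_{\rm op}\le\Lambda$. Realize $G$ as
$$G=\sqrt{I-\Omega^2}\,V+\Omega G',$$
where $W,V,G'$ are independent standard Gaussians. By (14),
$$I(V;G\mid W)=\mathbb E\sum_{\lambda>\Lambda}\log\frac\lambda\Lambda\le\frac{\mathbb E\|M\|_F^2}{\Lambda^2}\le\frac{sKn}{\Lambda^2}. \tag{15}$$

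**Step 3: Comparing with a Lipschitz decoder.** Given $(W,V)$, project $a+MG$ onto the convex set of points of $\mathcal P^n$ whose entries are all at least $\tau$. This defines a $\Lambda$-Lipschitz decoder $\pi^\circ$ with latent $G'$. By Lemma 1(ii), its model law $\alpha_{W,V}$ is $(\theta,A)$-contracting with $A=(1+\Lambda^2/\tau^2)/\theta$.

The vector $\bar\pi(Z)$ lies in the same convex set, so $|\bar\pi(Z)-\pi^\circ(G')|\le|\xi|$. Bounding KL by $\chi^2$ at each position, and then using data processing, gives
$$\mathbb E\,\mathrm{KL}\bigl(\mathrm{law}(X'\mid W,V)\,\|\,\alpha_{W,V}\bigr)\le s^2Kn/\tau .$$
Apply (4) conditionally on $(W,V)$, and then (13):
$$I(U;X'\mid W,V)\le A\,I(U;X'\mid Y)+As^2Kn/\tau. \tag{16}$$

**Step 4: Adding up.** The chain rule gives
$$I(U;X')=I(U;W)+I(U;V\mid W)+I(U;X'\mid W,V).$$
By (F2), the first term is at most $(1-s)I(U;Z)\le(1-s)I(U;X')$. By data processing, the second is at most $I(V;G\mid W)$. Substituting (15) and (16), and dividing by $s$, yields
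$$I(U;X')\le\frac As\,I(U;X'\mid Y)+\frac{Kn}{\Lambda^2}+\frac{AsKn}\tau. \tag{17}$$

Choose $\Lambda^2=3K/\varepsilon$, then $s=\varepsilon\tau/(3AK)$, and then $\eta=\varepsilon s/(3A)$. None of these depends on $n$, $d$ or $c$. Average (17) over $C$ and use (13). Every attribute with $I(U;X'\mid Y)\le\eta n$ then satisfies $I(U;X'\mid C)\le\varepsilon n$. Since $I(U;X')\le I(C;X')+I(U;X'\mid C)$, the theorem follows from (12). □

### Proof of Theorem 3

**$R_{\rm stab}\le R_{\rm Lip}$.** An $L$-Lipschitz decoder has $\|\nabla\pi\|_F^2\le L^2qn$ in any latent dimension. Its Hermite expansion and the bound $1-\rho^k\le k(1-\rho)$ give
$$\mathbb E|\pi(Z)-\pi(Z_\rho)|^2\le2(1-\rho)L^2qn .$$
So the left side of (A2) is at most $qL\sqrt{1-\rho}$. This is at most $\varepsilon$ for some $\rho<1$ independent of $n$.

**$R_{\rm Lip}\le R$.** Fix $\varepsilon$, take $\theta$ from Theorem 1, and fix $\eta$. Represent any $p'$ with $\bar d(p',p_n)\le\varepsilon$ using Theorem 1. Then draw $X\sim p_n$ from $X'\sim p'$ through an optimal coupling. The error becomes at most $2\varepsilon$, and the rate does not increase. Hence, for large $n$,
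$$r_n^{\rm Lip}(2\varepsilon,L)\le\inf_{\bar d(p',p_n)\le\varepsilon}\Phi_{\theta,\eta}(p').$$
Taking the limits in the definitions gives the claim.

**$R\le R_{\rm stab}$.** Fix $\varepsilon,\theta$, and let $\varepsilon'\le\min\{\varepsilon/3,1/6\}$. Apply Theorem 2 with $\varepsilon'$ and each $\rho<1$. The infimum over $\eta$ in the definition of $R$ is then at most $R_{\rm stab}+\varphi(3\varepsilon')+\varepsilon'$. Let $\varepsilon'\to0$. □

### Proof of Theorem 4

Assume statement 1. Then $R=0$ by Theorem 3. Take a representation with constant code and error at most $\varepsilon$, and let $X'\sim\alpha$ be its decoded output. Let $U$ satisfy $I(U;X)\le\kappa n$, realized so that $U-X-X'$ is a Markov chain. Then $I(U;X')\le\kappa n$. The triangle inequality and Lemma 1(i) give
$$\mathbb E\,\bar d(p_n,p_n(\cdot\mid U))\le2\varepsilon+\mathbb E\,\bar d(\alpha,\mathrm{law}(X'\mid U))\le2\varepsilon+\sqrt{2c_0\kappa}.$$
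Taking $\kappa$ small proves revisability.

Assume statement 2. Given $\varepsilon$, take $\kappa$ from revisability. By Theorem 3, for some $L$ and all large $n$ there is an $L$-Lipschitz representation with error at most $\varepsilon$ and rate at most $\kappa n$. Thus $\mathbb E\,\bar d(p_n,p_n(\cdot\mid C))\le\varepsilon$. For some $c$, this distance plus the conditional error is at most $2\varepsilon$. By gluing couplings, $\pi^c$ alone represents $p_n$ with error at most $2\varepsilon$. □

### Proof of Theorem 5

(a) Let $K$ be the mixture label of $X$, and couple $X$ with $X'\sim p'$ at expected distance at most $\varepsilon$. Let $U$ be the label of the component whose support is within $\Delta/4$ of $X'$, and let $U=\bot$ if there is none.

Take $\theta=\Delta/4$. With probability $1-o(1)$, fewer than $\Delta n/2$ positions are masked. In that case all completions of the masked sequence carry at most one label other than $\bot$. So $I(U;X'\mid X'^{\,\theta})=o(n)$, uniformly in $p'$.

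Markov's inequality gives $\Pr(U\ne K)\le4\varepsilon/\Delta$. By Fano's inequality,
$$I(U;X')=H(U)\ge H(w_n)-\log2-(4\varepsilon/\Delta)\,n\log q .$$
Let $n\to\infty$ and then $\varepsilon\to0$.

(b) We use Austin's device of discarding a few coordinates. Fix $\varepsilon,\theta,\delta>0$, and divide $X$ into blocks $X_{(i)}$ of length $b$, ignoring a final incomplete block. Block entropies per symbol decrease to the entropy rate. So for large $b$, the total correlation $\sum_iH(X_{(i)})-H((X_{(i)})_i)$ is at most $\delta n$.

Repeatedly discard any block whose mutual information with the other retained blocks exceeds $\delta b/\varepsilon$. Each removal lowers the total correlation by more than that amount, so at most $\varepsilon n/b$ blocks are discarded. Overwrite them, and the incomplete block, with a fixed symbol. The result $X'\sim p'$ has $\bar d(p',p_n)\le\varepsilon+b/n$, and
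$$\sum_iH\bigl(X'_{(i)}\mid\text{all other blocks of }X'\bigr)\ge H(X')-\delta n/\varepsilon .$$

Let $T$ be the set of fully masked blocks. Each block belongs to $T$ with probability $\theta^b$. For any attribute $U$,
$$I(U;X'\mid X'^{\,\theta})\ge\mathbb E_T\bigl[H(X'_T\mid X'_{T^c})-H(X'_T\mid X'_{T^c},U)\bigr].$$
By the chain rule and the previous bound, the first entropy has mean at least $\theta^b(H(X')-\delta n/\varepsilon)$. The second is at most $\sum_{i\in T}H(X'_{(i)}\mid X'_{(<i)},U)$, whose mean is $\theta^bH(X'\mid U)$. Hence
$$\Phi_{\theta,\eta}(p')\le\delta n/\varepsilon+\eta n/\theta^b .$$
Letting $\eta\to0$ and then $\delta\to0$ gives $R=0$. □
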